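# When Does Sampling Underestimate Spatial Autocorrelation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial autoregression is often fitted to a sampled network as if the sample were the whole population, with the weights renormalized within the sample. Numerical evidence suggests that the resulting maximum likelihood estimator underestimates the spatial autocorrelation $\rho$. We determine when this is true by studying the maximizer $\rho_*$ of the expected working log likelihood, for unweighted networks with uncorrelated homoskedastic errors. Under simple random sampling, we prove that $0<\rho_*/\rho\le 1$ for every undirected network, every sample size of at least two, and every $0<|\rho|<1$. Equality holds only for a census or a network of disjoint pairs. The proof rests on an inequality for random walks on randomly induced subgraphs. For positive $\rho$, we also determine the shrinkage on undirected networks up to a factor $(1-\rho)^{\pm3}$. With normal errors and slowly growing degrees, the estimator on such networks concentrates at $\rho_*$. On directed networks, simple random sampling can inflate a positive $\rho$, and the largest possible inflation is $\rho^2+O(\rho^3)$ as $\rho\downarrow0$. Snowball sampling of a suitable directed network can make $\rho_*$ arbitrarily close to 1, however small $\rho>0$ is.

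**KEY WORDS:** Attenuation Bias; Green's Function; Network Sampling; Pseudo-True Value; Spatial Autocorrelation

## 1. INTRODUCTION

The spatial autoregression model (Ord, 1975) is a standard tool for responses observed on a network. It relates the response of each node to the average response of its neighbors through one parameter, the spatial autocorrelation. Large networks are rarely observed in full. A common shortcut is to sample some nodes, keep the edges among them, recompute the neighbor averages, and maximize the usual likelihood. We call the result the naive maximum likelihood estimator (NMLE).

Chen et al. (2013) found numerically that ignoring the sampling tends to understate the autocorrelation. Zhou et al. (2017) took this underestimation as their starting point and proposed a paired likelihood as a remedy. Huang et al. (2019) proposed another, based on least squares. The premise itself appears not to have been proved. Does sampling always push the estimate toward zero, or only on the networks that happened to be simulated? The answer decides whether an existing naive estimate can be read as conservative.

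The closest theoretical results leave this open. Li et al. (2023) proved that a subnetwork likelihood estimator is consistent when very few edges leave the sample, which is not the situation under simple random sampling. Yauck (2022) derived an attenuation factor under node sampling for an exogenous peer effect, that is, the coefficient on the average covariate of the neighbors. That argument treats the sampled average as a mismeasured regressor, an idea also used for peer groups by Ammermueller and Pischke (2009) and Sojourner (2013). Chandrasekhar and Lewis (2016) and Marray (2024) showed that network sampling generally produces nonclassical measurement error, which can bias estimates upward.

Measurement error is only half of our problem. The average response of the neighbors is endogenous, because a node's disturbance returns to it along closed walks. The log determinant in the likelihood corrects for this feedback, but the NMLE computes the correction on the wrong network. Sampling destroys many closed walks, while renormalization gives the surviving ones more weight. If the correction becomes too small, the bias can be upward.

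Our main tool shows that this cannot happen under simple random sampling of an undirected network. Consider any sampled node that keeps a neighbor. On average, the Green's function of random walk at that node is at least as large in the sample as in the population. The proof combines the classical Dirichlet principle (Lyons and Peres, 2016) with a counting argument. Related comparisons are known for averaged return probabilities of continuous-time walks, which slow down when edges are deleted (Lyons, 2017). Renormalization removes that slowing, so a different argument is needed here.

We make two contributions. First, for simple random samples of undirected networks, we prove the direction of the bias and, for positive autocorrelation, bound its size on both sides. These are finite-population inequalities for the value that the NMLE targets, and they need no sparsity or network formation model. Second, we find the limits of the phenomenon. Underestimation can fail if the network is directed, if the sample is not a simple random sample, or if the weights are not renormalized. For directed networks we determine the worst overestimation to second order.

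Section 2 gives the model and the theorems. Section 3 presents examples, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model Setup

Consider $N\ge3$ nodes with adjacency matrix $A=(a_{ij})$. Here $a_{ij}=1$ if $i$ follows $j$ and $a_{ij}=0$ otherwise, with $a_{ii}=0$. Let $\mathcal N_i=\{j:a_{ij}=1\}$, and assume $d_i=|\mathcal N_i|\ge1$. The network is *undirected* if $A=A^\top$. With $W=(w_{ij})$ and $w_{ij}=a_{ij}/d_i$, the response vector $\mathbb Y=(Y_1,\dots,Y_N)^\top$ satisfies
$$\mathbb Y=\rho W\mathbb Y+\varepsilon,\qquad E\varepsilon=0,\qquad \operatorname{cov}(\varepsilon)=\sigma^2I,\tag{2.1}$$
where $0<|\rho|<1$ and $\sigma>0$. Write $G=(I-\rho W)^{-1}$. Normality is assumed only in Section 2.4.

The sample $\mathcal S$ has size $n$, with $2\le n\le N$, and is independent of $\varepsilon$. Except in Section 3.3, it is drawn by simple random sampling without replacement (SRS). Put
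$$p=n/N,\qquad k_i=|\mathcal N_i\cap\mathcal S|,\qquad \mathcal R=\{i\in\mathcal S:k_i\ge1\}.$$
Thus $\mathcal R$ contains the sampled nodes whose neighbor average can be computed. The renormalized weight matrix $V=(v_{ij})\in\mathbb R^{N\times N}$ has $v_{ij}=a_{ij}/k_i$ for $i\in\mathcal R$ and $j\in\mathcal S$, and is zero elsewhere. The NMLE $(\hat\rho,\hat\sigma)$ maximizes
$$\ell(r,s)=\log\det(I-rV)-|\mathcal R|\log s-\frac1{2s^2}\sum_{i\in\mathcal R}\{Y_i-r(V\mathbb Y)_i\}^2\tag{2.2}$$
over $r\in[-1,1]$ and $s>0$, with $\log0=-\infty$.

Following White (1982), we call a maximizer $(\rho_*,\sigma_*)$ of $E\ell(r,s)$ a *pseudo-true value*. The expectation is over both $\mathcal S$ and $\varepsilon$. Throughout, "bias" means $\rho_*-\rho$.

Let $m=E|\mathcal R|$. For node-level quantities $\xi_i$, possibly random, write
$$\langle\xi_i\rangle=m^{-1}E\sum_{i\in\mathcal R}\xi_i .$$
Profiling out $s$ shows that $\sigma_*^2=Q(\rho_*)$ and that $\rho_*$ maximizes
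$$L(r)=m^{-1}E\log\det(I-rV)-\tfrac12\log Q(r),\qquad Q(r)=\big\langle\{Y_i-r(V\mathbb Y)_i\}^2\big\rangle.\tag{2.3}$$
A maximizer exists because $Q>0$ and $L$ is continuous from $[-1,1]$ into $[-\infty,\infty)$.

### 2.2. The Direction of the Bias

We measure how much of each neighborhood survives by
$$\kappa=\langle1/d_i\rangle\big/\langle1/k_i\rangle\in(0,1].$$
Its sample version is the factor that Yauck (2022) proposed for exogenous effects. We have $\kappa=1$ exactly when $n=N$ or every degree equals 1.

**Theorem 1.** *Under SRS on any undirected network, the pseudo-true value is unique, $\sigma_*\ge\sigma$, and*
$$0<\frac{\rho_*}{\rho}\le1-\frac12(1-|\rho|)^4(1-\kappa).$$

Thus the sign is preserved and the magnitude never grows. If $\kappa=1$, then $\mathcal R$ is a union of connected components and $\rho_*=\rho$. In all other cases the attenuation is strict.

Two variants of (2.2) are common in practice, and the conclusion holds for each.

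**Theorem 2.** *Consider SRS on any undirected network, with one of the following modifications.*

*(i) The model is $\mathbb Y=\rho W\mathbb Y+X\beta+\varepsilon$, where $X$ is nonrandom and has full column rank. The residual in (2.2) is $Y_i-r(V\mathbb Y)_i-X_i^\top\gamma$, with $\gamma$ free.*

*(ii) The model is (2.1), and sampled nodes without sampled neighbors are retained, so that $\mathcal S$ replaces $\mathcal R$ in (2.2).*

*Then the pseudo-true value is unique and $0<\rho_*/\rho\le1$. The last inequality is strict if $\kappa<1$.*

In (i), the covariates may include an intercept and may be related to the network in any way.

### 2.3. The Size of the Bias

Define
$$\theta=\frac{E\sum_{i,j\in\mathcal S}v_{ij}(w_{ij}+w_{ji})}{E\sum_{i,j\in\mathcal S}v_{ij}(v_{ij}+v_{ji})}.$$
Both sums can be computed from the data assumed by Zhou et al. (2017), namely the sampled edges and the population degrees of the sampled nodes. Let $d_{\min}$ and $\Delta$ be the smallest and largest degrees.

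**Theorem 3.** *Under SRS on any undirected network with $0<\rho<1$,*
$$(1-\rho)^3\,\theta\le\frac{\rho_*}{\rho}\le(1-\rho)^{-3}\,\theta.$$
*Moreover, $\kappa/2\le\theta\le\min(1,2\kappa)$ and $\max(p/2,1/\Delta)\le\kappa\le p+(1-p)/d_{\min}$.*

Hence $\rho_*=\theta\rho\{1+O(\rho)\}$ as $\rho\downarrow0$, uniformly over undirected networks and sample sizes. If all degrees are at least $N/n$, then $p/4\le\theta\le4p$. For fixed $\rho$, the autocorrelation is then shrunk by a factor of the order of the sampling fraction, whatever hubs or communities the network contains.

### 2.4. The Asymptotic Properties

We now pass from $\rho_*$ to the estimator. Consider a sequence of undirected networks under SRS, with $\rho$ and $\sigma$ fixed. We use two conditions.

(A1) *Normality.* The vector $\varepsilon$ is normal.

(A2) *Degree Growth.* $\Delta^5/m\to0$.

Condition (A1) is used only to compute the variance of quadratic forms. Condition (A2) prevents a few nodes from dominating the likelihood. Since $m\ge n(n-1)/(N-1)$, it holds for bounded degrees whenever $n/\sqrt N\to\infty$. In particular, the sampling fraction may tend to zero.

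**Theorem 4.** *Under (A1) and (A2), $\hat\rho-\rho_*=O_p(\Delta^{5/2}m^{-1/2})$. If also $\limsup\kappa<1$, then $P(|\hat\rho|<|\rho|)\to1$.*

The last condition holds, for example, if $d_{\min}\ge2$ and $\limsup n/N<1$.

### 2.5. Directed Networks

Follower networks such as Sina Weibo are directed. Theorem 1 fails for directed networks, but the failure is limited when $\rho$ is small.

**Theorem 5.** *Under SRS on any network with $0<\rho<1$, every pseudo-true value satisfies*
$$0<\rho_*\le\frac{\rho}{1-\rho}.$$
*If $(1-\kappa)/\kappa>\rho/(1-\rho)^3$, then $\rho_*<\rho$.*

Section 3.2 gives networks on which $\rho_*$ approaches $\rho/(1-\rho+\rho^2)$. Taking the supremum over all networks and sample sizes, we obtain
$$\frac{\rho}{1-\rho+\rho^2}\le\sup\rho_*\le\frac{\rho}{1-\rho}.$$
The worst inflation is therefore $\rho^2+O(\rho^3)$. For illustration, take $\rho=0.154$, the Weibo estimate of Zhou et al. (2017). The supremum then lies between $0.177$ and $0.183$, and attenuation is guaranteed once $\kappa\le0.79$.

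## 3. ANALYTICAL STUDIES

The following examples show that Theorem 1 needs each of renormalization, symmetry of the network, and a restriction on the sampling method. Throughout, $0<\rho<1$.

### 3.1. Complete Networks

Let all pairs of nodes be connected and let $n<N$. Then $\theta=(n-1)/(N-1)$. Put $z_N(r)=Nr/\{(N-1)(1-r)\}$. The covariance of $\mathbb Y$ is proportional to
$$I+\big[\{1+z_N(\rho)\}^2-1\big]\mathbf 1\mathbf 1^\top/N.$$
Each $n\times n$ principal submatrix has the same form. The working model therefore reproduces the covariance of the sampled responses exactly, at the value given by
$$\{1+z_n(\rho_*)\}^2=1-p+p\{1+z_N(\rho)\}^2.\tag{3.1}$$
For large $N$ and $p=0.1$, this maps $\rho=0.2$ to $0.027$ and $\rho=0.9$ to $0.697$. For fixed $n$ and $N$, it gives $\rho_*\to1$ as $\rho\to1$. Thus the margin in Theorem 1 and the upper factor in Theorem 3 must depend on $\rho$.

Suppose now that the population weights $w_{ij}$, $i,j\in\mathcal S$, are used without renormalization, as in Li et al. (2023). These weights equal $\theta v_{ij}$, so the pseudo-true value becomes $\min(1,\rho_*/\theta)$. By (3.1) and convexity, $z_n(\rho_*)>p\,z_N(\rho)$. Equivalently, $\rho_*/(1-\rho_*)>\theta\rho/(1-\rho)$, which implies $\rho_*>\theta\rho$. This version of the likelihood therefore *overestimates* $\rho$ on every complete network.

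### 3.2. Directed Triangles

Let the network consist of disjoint directed 3-cycles, and let $n<N$ and $\sigma=1$. Then $G=(I+\rho W+\rho^2W^2)/(1-\rho^3)$. Every response has variance $u=(1+\rho^2+\rho^4)/(1-\rho^3)^2$, and two responses in one cycle have correlation
$$r_0=\frac{\rho+\rho^2+\rho^3}{1+\rho^2+\rho^4}=\frac{\rho}{1-\rho+\rho^2}\in(\rho,1).$$
Hence $Q(r)=u(1-2r_0r+r^2)$. Only fully sampled cycles contribute to the determinant, each by a factor $1-r^3$. Their expected number is $m\varphi/3$, where $\varphi=(n-2)/(N-2)<1$. Therefore
$$\frac{Q(r)L'(r)}{u}=r_0-r-\varphi\,\frac{r^2(1-2r_0r+r^2)}{1-r^3}.\tag{3.2}$$

If $\varphi$ is replaced by 1, the right side becomes
$$\frac{1+r^3}{1-r^3}\Big(r_0-\frac{r}{1-r+r^2}\Big),$$
which is nonnegative on $[0,\rho]$. Since $\varphi<1$, we get $L'>0$ on $(0,\rho]$. Theorem 5 gives $\rho_*>0$, so $\rho_*>\rho$ for every $2\le n<N$.

Finally, (3.2) is negative on $(r_0,1)$. It converges to $r_0-r$ uniformly on $[0,r_0]$ as $n/N\to0$. Hence $\rho_*\to r_0$.

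### 3.3. Sampling Method

Zhou et al. (2017) recommend a snowball design (SNOW) for their paired estimator. Seeds are drawn uniformly at random, and each is added to the sample together with all the nodes that it follows. Sampling stops when the size reaches $n$, and any excess is removed at random. Definition (2.3) applies to this design and to any other design that is independent of $\varepsilon$ and has $m>0$.

**Proposition 1.** *Fix $0<\rho<1$ and $0<\eta<1$. Every pseudo-true value exceeds $1-\eta$ in each of the following settings:*

*(i) a suitable undirected network, where the sample consists of all nodes of a certain degree;*

*(ii) a suitable directed network, sampled by SNOW with a suitable $n$.*

In the construction, the sampled nodes are densely connected and share the influence of an unsampled hub. The working model attributes this common shock to interaction among the sampled nodes.

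## 4. CONCLUSION

Under simple random sampling of an undirected network, the renormalized naive likelihood never targets a value larger in magnitude than the true spatial autocorrelation, and it preserves the sign. This makes precise, and proves, the premise of Zhou et al. (2017) for such networks. For directed networks with small positive $\rho$, the premise holds up to an error of order $\rho^2$. Under snowball sampling of a directed network, it can fail completely.

Three questions remain. First, we have compared $\rho_*$ only with $\rho$, and we do not know when $\rho_*$ is monotone in $n$. Second, the exact worst case for directed networks is open beyond second order, as is the case of negative $\rho$. Third, condition (A2) is probably stronger than necessary, and heavy-tailed degrees deserve a separate analysis.

## APPENDIX

By scaling, we take $\sigma=1$. Appendices A–F assume SRS. Put $\mu_i=P(i\in\mathcal R)/m$, so that $\langle\xi_i\rangle=\sum_i\mu_i\xi_i$ for nonrandom $\xi_i$. Define
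$$b=\langle1/d_i\rangle,\qquad \tilde b=\langle1/k_i\rangle,\qquad t=\langle(W^2)_{ii}\rangle,\qquad \tilde t=\langle(V^2)_{ii}\rangle,$$
$$g=\langle(WG)_{ii}\rangle,\qquad u=\langle(W\mathbb Y)_i^2\rangle,\qquad e=\big\langle\{(V\mathbb Y)_i-(W\mathbb Y)_i\}^2\big\rangle.$$
For $|r|<1$, let
$$T(r)=m^{-1}E\operatorname{tr}\{V(I-rV)^{-1}\},\qquad U(r)=Q(r)L'(r)=-\tfrac12Q'(r)-Q(r)T(r).$$
Each row of $G$ has absolute sum at most $(1-|\rho|)^{-1}$. Hence $EY_i^2\le(1-|\rho|)^{-2}$.

### Appendix A. Useful Lemmas

**Lemma 1.** *On any network, the following hold.*

*(i) $E(v_{ij}\mid i\in\mathcal R)=w_{ij}$, and $\alpha_i=\mu_i/d_i$ is a nonincreasing function of $d_i$.*

*(ii) $t\le\tilde t\le\tilde b\le1$, and $\theta=(b+t)/(\tilde b+\tilde t)$.*

*(iii) We have*
$$Q(r)=1+2(\rho-r)g+(\rho-r)^2u+r^2e,\tag{A.1}$$
$$U(r)=g+(\rho-r)u-re-Q(r)T(r).\tag{A.2}$$

*Proof.* Given $i\in\mathcal R$, $k_i$ and $\varepsilon$, the set $\mathcal N_i\cap\mathcal S$ is a simple random sample of size $k_i$ from $\mathcal N_i$. This gives the first claim. For $j\in\mathcal N_i$, it follows that $m\alpha_i=Ev_{ij}=E(1\{i,j\in\mathcal S\}/k_i)$. This expectation depends only on $d_i$, and it cannot increase when $\mathcal N_i$ is enlarged.

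For (ii), use $v_{ij}v_{ji}\ge v_{ij}w_{ji}$ and part (i) to get $\tilde t\ge t$. Also $\operatorname{tr}(V^2)\le\operatorname{tr}(VV^\top)=\sum_{i\in\mathcal R}1/k_i$. The formula for $\theta$ follows from part (i).

For (iii), write
$$Y_i-r(V\mathbb Y)_i=\varepsilon_i+(\rho-r)(W\mathbb Y)_i-r\{(V\mathbb Y)_i-(W\mathbb Y)_i\}.$$
The last term has mean zero given $\varepsilon$ and $i\in\mathcal R$, and $E\{\varepsilon_i(W\mathbb Y)_i\}=(WG)_{ii}$. Squaring gives (A.1), and (A.2) follows. ∎

The next lemma is the key step.

**Lemma 2.** *Let the network be undirected, and put $H=(I-\rho V)^{-1}$. For every node $i$,*
$$E(H_{ii}\mid i\in\mathcal R)\ge G_{ii}\ge1.$$
*Consequently, $\rho T(\rho)\ge\rho g\ge0$.*

*Proof.* Let $D=\operatorname{diag}(d_j)$. For $f\in\mathbb R^N$,
$$f^\top(D-\rho A)f=\sum_{\{j,l\}}c_{jl}(f),\qquad c_{jl}(f)=f_j^2+f_l^2-2\rho f_jf_l\ge0,$$
where the sum is over edges. The matrix $D-\rho A$ is positive definite with inverse $GD^{-1}$. For any positive definite $M$, the minimum of $f^\top Mf$ subject to $f_i=1$ is $1/(M^{-1})_{ii}$. Hence
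$$d_i/G_{ii}=\min_{f_i=1}\sum_{\{j,l\}}c_{jl}(f).\tag{A.3}$$
Taking $f$ to be the indicator of $i$ gives $G_{ii}\ge1$.

Now let $f$ attain the minimum in (A.3). The network induced on $\mathcal R$ contains exactly the edges with both ends in $\mathcal S$, and its degrees are the $k_j$. Apply (A.3) to this network, using the same $f$ as a trial vector. On the event $i\in\mathcal R$, this gives
$$\frac1{H_{ii}}\le\sum_{\{j,l\}}c_{jl}(f)\frac{1\{j,l\in\mathcal S\}}{k_i}.\tag{A.4}$$
We claim that every edge satisfies
$$E\Big(\frac{1\{j,l\in\mathcal S\}}{k_i}\,\Big|\,i\in\mathcal R\Big)\le\frac1{d_i}.\tag{A.5}$$

Suppose first that one end, say $j$, belongs to $\mathcal N_i$. This covers the edges at $i$. The variable in (A.5) is then at most $v_{ij}$, and Lemma 1(i) applies.

Otherwise, both ends lie outside $\mathcal N_i\cup\{i\}$. Condition on $i\in\mathcal S$ and on the number of sampled nodes in $\mathcal N_i\cup\{j,l\}$. If this number is at most 2, then the events $i\in\mathcal R$ and $j,l\in\mathcal S$ cannot both occur. If it equals $k+2$ with $1\le k\le d_i$, then $i\in\mathcal R$ is certain. In that case the conditional mean of the variable in (A.5) is
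$$\frac{(k+2)(k+1)}{(d_i+2)(d_i+1)}\cdot\frac1k=\frac{\phi(k)}{d_i\,\phi(d_i)},\qquad \phi(k)=k+3+\frac2k.$$
Since $\phi(k+1)-\phi(k)=1-2/\{k(k+1)\}\ge0$ for $k\ge1$, this is at most $1/d_i$. Averaging proves (A.5).

By (A.3)–(A.5), $E(1/H_{ii}\mid i\in\mathcal R)\le1/G_{ii}$. Jensen's inequality gives the stated bound. Finally, $\rho T(\rho)=\langle H_{ii}\rangle-1$ and $\rho g=\langle G_{ii}\rangle-1$. ∎

**Lemma 3.** *If the network is undirected or $\rho>0$, then $e\ge(1-|\rho|)^2(\tilde b-b)$.*

*Proof.* In both cases $G_{jj}\ge1$. For $l\ne j$, we have $G_{lj}=\rho\sum_hw_{lh}G_{hj}$. The entry of largest modulus in column $j$ is therefore $G_{jj}$, and $|G_{lj}|\le|\rho|G_{jj}$. Hence
$$E(Y_j-Y_l)^2\ge(G_{jj}-G_{lj})^2+(G_{ll}-G_{jl})^2\ge2(1-|\rho|)^2.$$
Suppose $d_i\ge2$. Given $i\in\mathcal R$, $k_i$ and $\varepsilon$, the SRS variance of $(V\mathbb Y)_i$ is
$$\Big(\frac1{k_i}-\frac1{d_i}\Big)\frac1{d_i(d_i-1)}\sum_{j<l;\ j,l\in\mathcal N_i}(Y_j-Y_l)^2.$$
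If $d_i=1$, both this variance and $1/k_i-1/d_i$ vanish. Taking expectations completes the proof. ∎

**Lemma 4.** *(i) On any network, $\langle(W^q)_{ii}\rangle\le b$ for all $q\ge2$.*

*(ii) On an undirected network, $u\le b(1-|\rho|)^{-2}$ and $u+e\le\tilde b(1-|\rho|)^{-2}$.*

*(iii) On any network with $\rho>0$,*
$$u\ge b+g^2,\qquad u+e\ge\tilde b,\qquad t\le g/\rho\le t+b\rho/(1-\rho).$$

*Proof.* (i) Give each closed walk $i_0\to i_1\to\dots\to i_q=i_0$ the weight $\omega=\prod_{h=1}^qd_{i_h}^{-1}$, which is invariant under cyclic shifts. By Lemma 1(i), the $\alpha_i$ and the $d_i$ are oppositely ordered. The rearrangement inequality gives
$$\sum_{h=1}^q\alpha_{i_h}d_{i_h}\le\sum_{h=1}^q\alpha_{i_h}d_{i_{h-1}}.$$
Multiply by $\omega/q$ and sum over all closed walks. By shift invariance,
$$\sum_i\mu_i(W^q)_{ii}\le\sum_{\text{walks}}\omega\,\alpha_{i_0}d_{i_{q-1}}=\sum_{i,j}\alpha_i(W^{q-1})_{ij}a_{ji}\le\sum_i\alpha_i=b.$$

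(ii) For $q\ge0$, the array $d_i(W^q)_{ij}$ is symmetric. Also $(\alpha_i-\alpha_j)(d_i^{-1}-d_j^{-1})\ge0$. Multiplying these and summing over $i$ and $j$ gives
$$\sum_{i,j}\mu_i(W^q)_{ij}/d_j\le b.\tag{A.6}$$
For a matrix $M$ that may depend on $\mathcal S$, define the seminorm $\|M\|_*=\langle\sum_jM_{ij}^2\rangle^{1/2}$. On any network,
$$u=\|WG\|_*^2,\qquad u+e=\|VG\|_*^2,\qquad \|V\|_*^2=\tilde b.$$
By convexity, $\|\pi W\|^2\le\sum_j\pi_j/d_j$ for every probability row vector $\pi$. Apply this to row $i\in\mathcal R$ of $W^q$ and of $VW^q$. Lemma 1(i) and (A.6) then give $\|W^{q+1}\|_*^2\le b$ and $\|VW^{q+1}\|_*^2\le b\le\tilde b$. Now expand $G=\sum_{q\ge0}\rho^qW^q$ and use the triangle inequality.

(iii) Entrywise, $WG\ge W$ and $VG\ge V$. Since $w_{ii}=0$, row $i$ of $WG$ has squared norm at least $1/d_i+(WG)_{ii}^2$. These facts and Jensen's inequality give the first two bounds. The last follows from part (i) and $g/\rho=\sum_{q\ge2}\rho^{q-2}\langle(W^q)_{ii}\rangle$. ∎

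### Appendix B. Proof of Theorem 1

We first establish concavity, then locate the maximizer, and finally bound its distance from $\rho$.

**Step 1 (Concavity).** The matrix $V$ vanishes outside $\mathcal R\times\mathcal R$, and that block is a stochastic matrix similar to a symmetric one. Its eigenvalues $\lambda_1,\dots,\lambda_{|\mathcal R|}$ lie in $[-1,1]$ and sum to zero. Use the parametrization $\vartheta=(1/s,r/s)$ of Olsen (1978). Then
$$\ell=\sum_j\log(\vartheta_1-\vartheta_2\lambda_j)-\frac12\sum_{i\in\mathcal R}\{\vartheta_1Y_i-\vartheta_2(V\mathbb Y)_i\}^2.\tag{B.1}$$
This function is concave on the cone $\{\vartheta_1>0,\ |\vartheta_2|\le\vartheta_1\}$. See Hillier and Martellosio (2018) for the related single-peakedness of the profile likelihood.

The expectation of the quadratic part is strictly concave, because $\operatorname{cov}(\mathbb Y)$ is nonsingular and $v_{ii}=0$. Any zero $r\in(-1,1)$ of $U$, together with $s^2=Q(r)$, is a stationary point of $E\ell$. It is therefore the unique maximizer.

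**Step 2 (Direction).** Since $T(0)=0$ and $u>0$, equations (A.1)–(A.2) and Lemma 2 give
$$\rho U(0)=\rho g+\rho^2u>0,$$
$$\rho U(\rho)=\rho g-\rho^2e-(1+\rho^2e)\,\rho T(\rho)\le-\rho^2e.$$
Hence $U$ has a zero $\rho_*$ with $x=\rho_*/\rho\in(0,1]$, and $x<1$ if $e>0$. Because $(\rho-\rho_*)g\ge0$, (A.1) gives $Q(\rho_*)\ge1$.

**Step 3 (Margin).** Using $\sum_j\lambda_j=0$ and Lemma 1(ii), we have
$$T(r)=\frac rmE\sum_j\frac{\lambda_j^2}{1-r\lambda_j},\qquad 0\le T'(r)=\frac1mE\sum_j\frac{\lambda_j^2}{(1-r\lambda_j)^2}\le\frac{\tilde b}{(1-|r|)^2}.\tag{B.2}$$
Divide the equation $U(\rho_*)=0$ by $\rho$. We know that $g/\rho\le T(\rho)/\rho$, $Q(\rho_*)\ge1$ and $T(\rho_*)/\rho\ge0$. Therefore
$$xe\le(1-x)u+\frac{T(\rho)-T(\rho_*)}{\rho}\le(1-x)\Big\{u+\frac{\tilde b}{(1-|\rho|)^2}\Big\}.$$
Add $(1-x)e$ to both sides and apply Lemmas 3 and 4(ii). This yields
$$(1-|\rho|)^2(\tilde b-b)\le e\le2(1-x)\tilde b(1-|\rho|)^{-2}.$$
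Since $\kappa=b/\tilde b$, the theorem follows. ∎

For later use, note that $\rho_*Q'(\rho_*)=-2Q(\rho_*)\rho_*T(\rho_*)\le0$. Convexity of $Q$ then gives
$$1\le Q(\rho_*)\le Q(0)\le(1-|\rho|)^{-2}.\tag{B.3}$$

### Appendix C. Proof of Theorem 2

(i) Put $\nu=WGX\beta$. The residual of node $i$ equals
$$\varepsilon_i+(\rho-r)(WG\varepsilon)_i+\{(\rho-r)\nu_i+X_i^\top(\beta-\gamma)\}-r\{(V\mathbb Y)_i-(W\mathbb Y)_i\}.$$
The third term is nonrandom, and the fourth still has conditional mean zero. After minimizing over $\gamma$, we recover (A.1) and (A.2) with the same $g$ and $T$. The value of $u$ increases by $\min_\zeta\langle(\nu_i-X_i^\top\zeta)^2\rangle$. The value of $e$ does not decrease, because $E(Y_j-Y_l)^2\ge\operatorname{var}(Y_j-Y_l)$.

The expected log likelihood is strictly concave in $(1/s,r/s,\gamma/s)$. Steps 1 and 2 of Appendix B therefore apply. If $\kappa<1$, then $e>0$ by Lemma 3.

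(ii) The additional terms in (B.1) are concave. The profiled variance becomes
$$\bar Q(r)=n^{-1}\Big\{mQ(r)+E\sum_{i\in\mathcal S\setminus\mathcal R}Y_i^2\Big\},$$
and $\bar Q(r)$ replaces $Q(r)$ in the last term of (A.2). Since $EY_i^2\ge G_{ii}^2\ge1$, we have $\bar Q(\rho)\ge1$. Thus $\rho U(0)>0$ and $\rho U(\rho)\le-\rho^2e$ still hold, and the conclusion follows as before. ∎

### Appendix D. Proof of Theorem 3

**Step 1 (The ratio).** Rearranging $U(\rho_*)=0$ gives
$$\frac{\rho_*}{\rho}=\frac{u+g/\rho}{u+e+Q(\rho_*)T(\rho_*)/\rho_*}.$$
By Lemma 4, the numerator lies between $b+t$ and $(b+t)(1-\rho)^{-3}$. Here we used $(1-\rho)^{-2}+\rho/(1-\rho)\le(1-\rho)^{-3}$.

The power series of $T$ has nonnegative coefficients, so $T(\rho_*)/\rho_*\ge\tilde t$. By (B.2), $T(\rho_*)/\rho_*\le\tilde t/(1-\rho)$. Together with (B.3) and Lemma 4, this places the denominator between $\tilde b+\tilde t$ and $(\tilde b+\tilde t)(1-\rho)^{-3}$. The first assertion follows from Lemma 1(ii). The bounds on $\theta$ follow from $t\le b\le\tilde b$ and $t\le\tilde t\le\tilde b$.

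**Step 2 (Bounds on $\kappa$).** Write $E_i$ for expectation given $i\in\mathcal R$. Jensen's inequality and the hypergeometric moments give
$$\frac1{E_i(1/k_i)}\le E_ik_i\le\frac{E_ik_i^2}{E_ik_i}=1+(d_i-1)\frac{n-2}{N-2}\le1+(d_i-1)p.$$
Hence $1/d_i\le\{p+(1-p)/d_{\min}\}E_i(1/k_i)$, which proves the upper bound.

For the lower bound, choose a uniformly random sampled member of $\mathcal N_i\cup\{i\}$, if there is one. By symmetry, $i$ is chosen with probability at most $1/(d_i+1)$. This probability also equals $pE\{(k_i+1)^{-1}\mid i\in\mathcal S\}$. Therefore
$$E_i(1/k_i)\le2E_i\{(k_i+1)^{-1}\}\le2E\{(k_i+1)^{-1}\mid i\in\mathcal S\}\le2/(pd_i),$$
and $\kappa\ge p/2$. Finally, $b\ge1/\Delta$ and $\tilde b\le1$ give $\kappa\ge1/\Delta$. ∎

### Appendix E. Proof of Theorem 4

Let $\vartheta_*=(1/\sigma_*,\rho_*/\sigma_*)$, and let $Z$ be the gradient of (B.1) at $\vartheta_*$. Then $EZ=0$. We bound the two sources of variance in $Z$ and then use concavity. Constants $C$ depend only on $\rho$.

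**Step 1 (Response variation).** Given $\mathcal S$, each coordinate of $Z$ is a constant plus $\mathbb Y^\top M\mathbb Y$. Here $M$ is a linear combination, with bounded coefficients, of $V+V^\top$, $V^\top V$ and the coordinate projection on $\mathcal R$.

The Frobenius and operator norms satisfy $\|V\|_F^2\le|\mathcal R|$ and $\|V\|^2\le\Delta$. Since $D^{1/2}GD^{-1/2}$ is symmetric, $\|G\|^2\le\Delta(1-|\rho|)^{-2}$. By (A1), the conditional variance is
$$2\|G^\top MG\|_F^2\le C\Delta^3|\mathcal R|.$$

**Step 2 (Sampling variation).** Each coordinate of $E(Z\mid\mathcal S)$ has the form
$$F(\mathcal S)=\operatorname{tr}\psi(\tilde V)+\sum_{i\in\mathcal R}\chi_i(\mathcal S\cap\mathcal N_i).$$
Here $\tilde V$ is the symmetric matrix with entries $a_{ij}(k_ik_j)^{-1/2}$ on $\mathcal R\times\mathcal R$ and zeros elsewhere. The functions satisfy $\psi(0)=0$, $|\psi'|\le C$ on $[-1,1]$, and $|\chi_i|\le C$. This formula defines $F$ on node sets of any size.

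Add a node $h$ to such a set. If $h$ has no neighbor in the set, $F$ is unchanged. Otherwise, at most $\Delta+1$ terms of the sum change, and $\tilde V$ changes by a matrix of rank at most $2(\Delta+1)$. By interlacing, its eigenvalue counting function changes by at most that rank. Hence $F$ changes by at most $C\Delta$.

For $h\in\mathcal S$ and $h'\notin\mathcal S$, let $\mathcal S'$ be obtained by replacing $h$ with $h'$. It follows that
$$|F(\mathcal S)-F(\mathcal S')|\le C\Delta\big[1\{h\in\mathcal R(\mathcal S)\}+1\{h'\in\mathcal R(\mathcal S')\}\big].$$
The graph on $n$-subsets whose edges are these swaps has smallest nonzero Laplacian eigenvalue $N$ (Diaconis and Shahshahani, 1987). Thus every function $F$ satisfies
$$\operatorname{var}F(\mathcal S)\le\frac1{2N}E\sum_{h\in\mathcal S,\ h'\notin\mathcal S}\{F(\mathcal S)-F(\mathcal S')\}^2.$$
By the symmetry between $\mathcal S$ and $\mathcal S'$, each of the two indicators has expected sum $(N-n)m$. Hence $\operatorname{var}F\le C\Delta^2m$.

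The same argument applies to $F=|\mathcal R|$. Therefore $E\|Z\|^2\le C\Delta^3m$, and $|\mathcal R|/m\to1$ in probability by (A2).

**Step 3 (Localization).** Let $c=(1-|\rho|)^2/2$. By Theorem 1 and (B.3), the ball of radius $c$ about $\vartheta_*$ lies in $\{|\vartheta_2|<\vartheta_1\le2\}$. Also $(V^2)_{ii}\ge1/\Delta$ for $i\in\mathcal R$. On this ball, (B.1) therefore gives
$$-\nabla^2\ell\succeq\frac1{16}\operatorname{diag}\{|\mathcal R|,\operatorname{tr}(V^2)\}\succeq\frac{|\mathcal R|}{16\Delta}I_2.$$
At distance $\delta\le c$ from $\vartheta_*$, we obtain
$$\ell(\vartheta)-\ell(\vartheta_*)\le\|Z\|\delta-|\mathcal R|\delta^2/(32\Delta).$$
Put $\delta_0=32\Delta\|Z\|/|\mathcal R|$, which is $O_p(\Delta^{5/2}m^{-1/2})$. With probability tending to one, $\delta_0<c$. Concavity then places the global maximizer within $\delta_0$ of $\vartheta_*$. The map $\vartheta\mapsto\vartheta_2/\vartheta_1$ is Lipschitz on the ball, which gives the rate. The second assertion follows from Theorem 1. ∎

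### Appendix F. Proof of Theorem 5

The eigenvalues of $V$ may now be complex, so we do not use concavity.

**Step 1 (Upper bounds).** Let $r=\rho+\delta\in[\rho,1)$. Since $V$ is nonnegative, $T(r)\ge r\tilde t\ge rt$. By (A.1), $Q(r)\ge1-2\delta g$. As $Q(r)>0$, it follows that $Q(r)T(r)\ge rt(1-2\delta g)$. Substituting this and Lemma 4(iii) in (A.2) gives
$$\begin{aligned}U(r)&\le\rho t+\frac{b\rho^2}{1-\rho}-\delta(b+g^2)-re-rt(1-2\delta g)\\&=b\Big(\frac{\rho}{1-\rho}-r\Big)-re-\delta\big\{(g-rt)^2+t(1-r^2t)\big\}\\&\le b\Big(\frac{\rho}{1-\rho}-r\Big)-re.\end{aligned}$$
Thus $L'(r)<0$ whenever $\rho/(1-\rho)<r<1$, which proves $\rho_*\le\rho/(1-\rho)$.

If $(1-\kappa)/\kappa>\rho/(1-\rho)^3$, then Lemma 3 gives $e>b\rho/(1-\rho)$. In that case $L'<0$ on all of $[\rho,1)$, and $\rho_*<\rho$.

**Step 2 (Positivity).** Put $z=g+\rho u>0$, and let $0<x\le1$. Hadamard's inequality, followed by Jensen's inequality, gives
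$$m^{-1}E\log\det(I+xV)\le\tfrac12\langle\log(1+x^2/k_i)\rangle\le\tfrac12\log(1+x^2\tilde b).$$
By (A.1), $Q(0)\le1+2\rho z$. Using $u+e\ge\tilde b$ and $x\rho\tilde b<1$, we get
$$Q(-x)=Q(0)+2xz+x^2(u+e)>Q(0)(1+x^2\tilde b).$$
Hence $L(-x)<L(0)$. Since $U(0)=z>0$, zero is not a maximizer either. ∎

### Appendix G. Proof of Proposition 1

For any design,
$$U(r)=\langle Y_i(V\mathbb Y)_i\rangle-r\langle(V\mathbb Y)_i^2\rangle-Q(r)T(r),$$
and $0<Q(r)\le4(1-\rho)^{-2}$. It suffices to make $U$ positive on $(-1,1-\eta]$. All error terms below are uniform on this interval.

(i) Take a core of $K$ mutually adjacent nodes. Attach $K+1$ private relay nodes to each core node, and join every relay to one hub $h$. The core consists exactly of the nodes of degree $2K$, and we take it as the sample.

For a core node $i$, we have $G_{ih}\ge\rho^2(W^2)_{ih}\ge\rho^2/4$. Distinct core responses therefore have a common covariance $\tau\ge\rho^4/16$. The nonzero eigenvalues of $V$ are $1$, once, and $-1/(K-1)$. Consequently,
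$$\langle Y_i(V\mathbb Y)_i\rangle=\tau+O(K^{-1}),\qquad\langle(V\mathbb Y)_i^2\rangle=\tau+O(K^{-1}),\qquad T(r)\le O(K^{-1}).\tag{G.1}$$
Thus $U(r)\ge\eta\rho^4/16-O(K^{-1})$, which is positive for large $K$.

(ii) Fix any $J\ge1$, and take $J^2K^2$ disjoint copies of this network. To each copy add $JK^4$ fans, each of which follows exactly the core of that copy. Nobody follows a fan, so the other responses are unchanged. Let $n=J(K+1)$.

Outside an event of probability $O(K^{-2})$, the first $J$ seeds are fans from distinct copies. The sample then consists of these fans and their cores. The fans form a fraction $1/(K+1)$ of $\mathcal R$ and contribute only zero eigenvalues.

On the exceptional event, $|\mathcal R|\le n$ and all second moments are bounded. Moreover, $V$ has at most $n$ nonzero eigenvalues, and $\operatorname{Re}\{\lambda/(1-r\lambda)\}\le1/(1-r)\le1/\eta$ for $|\lambda|\le1$. Hence $m=n\{1-O(K^{-2})\}$, and (G.1) remains valid. The conclusion follows as in (i). ∎
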